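# Hypothesis Spaces for Vacillatory and Behaviourally Correct Learners in Inductive Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In language learning in the limit, success may depend on the *hypothesis space* in which the learner's guesses are interpreted. A class of languages is *prescribed* learnable if each of its numberings admits a learner, and *uniformly* learnable if such a learner can be computed from the numbering. Jain, Stephan and Ye showed that the two notions agree for explanatory learning and left their relation open for vacillatory and for behaviourally correct learning.

We settle both cases. We construct a class which, in every one of its numberings, can be learned while vacillating between only two hypotheses, but which is not even behaviourally correctly uniformly learnable. Furthermore, we show that uniform vacillatory learning collapses to explanatory learning. We then turn to hypothesis spaces whose equality problem is decidable in the limit. Every behaviourally correctly learnable class can be learned in such a space, but this fails if the space has to contain all computably enumerable sets. Thus, the Ke-numberings of Jain and Stephan do not suffice for behaviourally correct learning. Two of our constructions build on the technique by which Doskoč and Kötzing make learners globally semantically conservative.

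## 1 Introduction

In the model of Gold (1967), a computable learner reads a *text* of a formal language $L$, that is, a listing of the elements of $L$ in arbitrary order. After each datum it outputs a hypothesis. The learner succeeds in the *explanatory* sense ($\mathbf{Ex}$) if, on every text of $L$, its hypotheses converge to one correct description of $L$. Two classical relaxations ask only for semantic convergence. A *behaviourally correct* learner ($\mathbf{Bc}$) has to be correct from some point on, but may keep changing the description (Case and Lynes, 1982; Osherson and Weinstein, 1982). A *vacillatory* learner ($\mathbf{Fex}$) is a behaviourally correct one which uses only finitely many descriptions on each text, see Case (1999).

Descriptions are interpreted in a *hypothesis space*. For uniformly decidable classes, introduced by Angluin (1980), the effect of this choice was studied by Lange and Zeugmann (1993). Jain, Stephan and Ye (2009) carried the study over to uniformly computably enumerable (c.e.) classes. They compare four settings. The learner may choose a space containing the class (*class-comprising* learning) or a numbering of exactly the class (*class-preserving* learning). Alternatively, a learner has to exist for every numbering of the class (*prescribed* learning), or even has to be computable from an index of the numbering (*uniform* learning). For explanatory learning, they show that all four settings coincide. For vacillatory and behaviourally correct learning, they separate three of them and state as an open problem whether prescribed and uniform learning differ.

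A related line of work asks how simple the equality problem of a hypothesis space can be. Jain and Stephan (2008) show that every $\mathbf{Ex}$-learnable class is learnable in some Friedberg numbering, that is, in a numbering of all c.e. sets without repetitions, and that this fails for $\mathbf{Bc}$. They also consider *Ke-numberings*, which list all c.e. sets and have an equality problem decidable relative to the halting problem $K$. Every vacillatorily learnable class is $\mathbf{Bc}$-learnable in some Ke-numbering. Their results leave open whether this extends to all $\mathbf{Bc}$-learnable classes. We know of no later solution to either problem.

In this paper we solve both. Two accompanying results (Theorems 5 and 9) draw on the proof of Doskoč and Kötzing (2020b) that a semantically conservative learner may be assumed semantically conservative on all texts. It controls the enumeration of a hypothesis by two rules. By the *forward rule*, the hypothesis grows only after all visible future hypotheses have confirmed what has been enumerated so far. If a confirmation never comes, it stays finite. By the *backward rule*, a hypothesis whose data turn out to be covered by an earlier hypothesis gives up its own enumeration and follows the earlier one. Doskoč and Kötzing work in one fixed acceptable numbering. We use their rules to build hypothesis spaces.

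In Section 3, we use a waiting condition which resembles the forward rule with the roles exchanged: the *target languages* grow only after the hypotheses of the given spaces have confirmed them. This yields one class which separates prescribed from uniform learning for both criteria (Theorem 4). With the backward rule, we show that a class is uniformly vacillatorily learnable if and only if it is explanatorily learnable (Theorem 5). Corollary 7 gives the resulting complete map.

In Section 4, we combine both rules to obtain a normal form: every $\mathbf{Bc}$-learnable class is learnable in a space with $K$-decidable equality problem (Theorem 9). We then show that this space cannot be required to be a Ke-numbering (Theorem 10). Section 5 concludes the paper.

## 2 Language Learning in the Limit

### 2.1 Preliminaries

We assume basic computability theory, see Rogers (1987). We fix an acceptable numbering $(\varphi_e)_{e\in\mathbb N}$, let $W_e=\mathrm{dom}(\varphi_e)$, and write $\mathcal R$ for the set of total computable functions. Tuples, finite sets and finite sequences are identified with their codes, and $<$ compares codes. For a c.e. set, an additional subscript $s$ denotes the finite part enumerated within $s$ steps. We write $A'$ for the Turing jump of $A$. We use the Recursion Theorem with parameters, the Limit Lemma, the $\Sigma_2$-completeness of $\{e \mid W_e\text{ is finite}\}$ and the $\Sigma_3$-completeness of $\mathrm{Cof}=\{e \mid W_e\text{ is cofinite}\}$.

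A *text* is a function $T\colon\mathbb N\to\mathbb N\cup\{\#\}$, where $\#$ is a pause symbol. The set of numbers occurring in a text or sequence $T$ is $\mathrm{content}(T)$, and $T$ is a text of $L$ if $\mathrm{content}(T)=L$. The initial segment of length $n$ is $T[n]$. We write $L_\#^*$ for the set of finite sequences over $L\cup\{\#\}$ and $L_\#^{\le t}$ for those of length at most $t$.

A *hypothesis space* is a uniformly c.e. sequence $H=(H_j)_{j\in\mathbb N}$ of sets. A *learner* is a partial computable function $h$ from finite sequences to $\mathbb N$. It *$\mathbf{Bc}$-learns $L$ with respect to $H$* if, for every text $T$ of $L$, all values $h(T[n])$ are defined and $H_{h(T[n])}=L$ for almost all $n$. The other criteria additionally require, on each such text, that

- $\mathbf{Fex}$: only finitely many different hypotheses occur;
- $\mathbf{Fex}_2$: from some point on, at most two different hypotheses occur;
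- $\mathbf{Ex}$: from some point on, the hypothesis is constant.

A learner learns a class if it learns each of its members. If no space is mentioned, we mean $(W_e)_{e\in\mathbb N}$. By the S-m-n Theorem, learnability with respect to any space implies learnability with respect to this one.

### 2.2 Hypothesis Spaces in Inductive Inference

The space with index $e$ is $H^{(e)}$, where $H^{(e)}_j=\{x \mid \langle j,x\rangle\in W_e\}$. A space $H$ is a *numbering of* $\mathcal L$ if $\{H_j \mid j\in\mathbb N\}=\mathcal L$, and $\mathcal L$ is *uniformly c.e.* if it has a numbering. A numbering of all c.e. sets is *universal*. The *equality problem* of $H$ is
$$\mathrm{Eq}(H)=\{\langle i,j\rangle \mid H_i=H_j\}.$$
A *Ke-numbering* is a universal space $H$ with $\mathrm{Eq}(H)\le_T K$.

Let $\delta$ be one of the criteria above and let $\mathcal L$ be uniformly c.e. Following Jain, Stephan and Ye (2009), we call $\mathcal L$

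- *prescribed $\delta$-learnable* if it is $\delta$-learnable with respect to every numbering of $\mathcal L$;
- *uniformly $\delta$-learnable* if there is $u\in\mathcal R$ such that, whenever $H^{(e)}$ is a numbering of $\mathcal L$, the learner $\varphi_{u(e)}$ $\delta$-learns $\mathcal L$ with respect to $H^{(e)}$.

We denote the collections of these classes by $[\mathbf{Pre}\,\delta]$ and $[\mathbf{Uni}\,\delta]$. Clearly, $[\mathbf{Uni}\,\delta]\subseteq[\mathbf{Pre}\,\delta]$. The explanatory case is known.

**Theorem 1 (Jain, Stephan and Ye, 2009).** *Every uniformly c.e. class which is $\mathbf{Ex}$-learnable is uniformly $\mathbf{Ex}$-learnable.*

We need two standard forms of the locking sequence lemma of Blum and Blum (1975), see also Osherson and Weinstein (1982) and Case (1999).

**Lemma 2.** *If $h$ $\mathbf{Bc}$-learns $L$ with respect to $H$, there is $\sigma\in L_\#^*$ such that $H_{h(\sigma\tau)}=L$ for all $\tau\in L_\#^*$. If $h$ $\mathbf{Fex}$-learns $L$ with respect to $H$, there are $\sigma\in L_\#^*$ and $b\in\mathbb N$ such that $h(\sigma\tau)\le b$ for all $\tau\in L_\#^*$.*

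Lastly, vacillation does not help when equality is decidable in the limit, compare Jain and Stephan (2008).

**Lemma 3.** *If $\mathrm{Eq}(H)\le_T K$ and $\mathcal L$ is $\mathbf{Fex}$-learnable with respect to $H$, then $\mathcal L$ is $\mathbf{Ex}$-learnable.*

**Proof.** The function $j\mapsto\min\{i \mid H_i=H_j\}$ is $K$-computable, so it equals $\lim_s\mu(j,s)$ for some $\mu\in\mathcal R$. If $h$ is the given learner, then $\sigma\mapsto\mu(h(\sigma),|\sigma|)$ converges to the least $H$-index of the target. ∎

## 3 Prescribed and Uniform Learning

In this section we determine how prescribed and uniform learning relate. We start with the separation.

The class consists of disjoint *columns*. In each column, two finite languages grow in turns. They are incomparable at every finite stage, but become equal if they grow forever. A column takes its next step only when each space it watches has confirmed the previous steps with two fixed hypotheses. A numbering of the class cannot refuse, since the column would stop and one of these hypotheses would remain outside the class. Hence, it has to provide a permanent index for each of the two languages. The numbering on which we defeat a uniform learner provides only temporary indices for one of them. It is a numbering of the class only for suitable behaviour of the column, which we ensure by guessing which spaces will always respond.

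Pairs of sets growing in turns go back to Goncharov (1980). Waiting for those opponents which are guessed to respond is familiar from computable categoricity, see Downey et al. (2015).

**Theorem 4.** *We have $[\mathbf{Pre}\,\mathbf{Fex}_2]\setminus[\mathbf{Uni}\,\mathbf{Bc}]\neq\emptyset$.*

**Proof.** For $c,m\in\mathbb N$, let $x^c_m=\langle c,0,m\rangle$ and $y^c_m=\langle c,1,m\rangle$. These are the elements of column $c$, and we call the $y^c_m$ *markers*. Define
$$X^c_m=\{x^c_i \mid i\le m-2\}\cup\{x^c_m\},\qquad X^c_\infty=\{x^c_i \mid i\in\mathbb N\},\qquad P^c_m=X^c_m\cup\{y^c_m\}.$$
Note that $X^c_m\subseteq X^c_{m+2}$.

At each stage $s$ of the construction below, column $c$ has a computable *state* $n_c(s)$. It starts at $0$ and increases by one whenever the column *advances*. Let $n_c\in\mathbb N\cup\{\infty\}$ be its limit. For $b\in\{0,1\}$, let
$$A^c_b=\bigcup\{X^c_m \mid m\in\mathbb N,\ m\le n_c+1,\ m\equiv b \pmod 2\}.$$
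If $n_c=n$ is finite, then $\{A^c_0,A^c_1\}=\{X^c_n,X^c_{n+1}\}$. Otherwise, $A^c_0=A^c_1=X^c_\infty$. Our class is
$$\mathcal L=\{A^c_b \mid c\in\mathbb N,\ b\in\{0,1\}\}\cup\{P^c_m \mid c,m\in\mathbb N,\ m+2\le n_c\}.$$
It is uniformly c.e., since the set $R=\{\langle c,n\rangle \mid n\le n_c\}$ is c.e. Each member lies within one column. Inspecting $X^c_n$, $X^c_{n+1}$ and the $P^c_m$ with $m\le n-2$ gives the following.

$$\text{If } n_c=n<\infty \text{ and } m\in\{n-1,n,n+1\}\cap\mathbb N, \text{ then } A^c_{m\bmod 2} \text{ is the only member of } \mathcal L \text{ containing } x^c_m. \tag{1}$$

Let $\mathrm{first}_e(x)$ be the first $j$ with $x\in H^{(e)}_j$ found by a fixed exhaustive search. It is undefined if there is no such $j$. For $b\in\{0,1\}$, let $j(e,c,b)=\mathrm{first}_e(x^c_b)$. We say that $e$ *confirms* $(c,n)$ if $j(e,c,0)$ and $j(e,c,1)$ are defined and
$$\forall m\le n+1\colon\quad x^c_m\in H^{(e)}_{j(e,c,m\bmod 2)}.$$
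This is a c.e. condition.

**Claim.** *Suppose that $H^{(e)}$ is a numbering of $\mathcal L$ and that $e$ confirms $(c,n)$ for all $n<n_c$. Then $j(e,c,b)$ is defined and is an $H^{(e)}$-index of $A^c_b$, for both $b\in\{0,1\}$. In particular, $e$ confirms $(c,n)$ for all finite $n\le n_c$.*

*Proof of the claim.* If $n_c=0$, apply (1) with $m=0$ and $m=1$. If $0<n_c<\infty$, then $e$ confirms $(c,n_c-1)$, and we apply (1) with $m=n_c-1$ and $m=n_c$. If $n_c=\infty$, both hypotheses contain infinitely many elements of column $c$, and $X^c_\infty$ is the only such member of $\mathcal L$. The last statement holds because $x^c_m\in A^c_{m\bmod 2}$ for all $m\le n_c+1$. ∎ (Claim)

We now assign tasks to the columns. Identify the numbers $c$, via a computable bijection, with the pairs $(k,f)$, where $k\in\mathbb N$ and $f$ is a partial function from $\{0,\dots,k\}$ to $\mathbb N$. Column $c=(k,f)$ *watches* $e$ if $e\le k$ and $e\notin\mathrm{dom}(f)$. Call $e$ *blocking* if there is $\langle c,n\rangle\in R$ such that $c$ watches $e$ and $e$ does not confirm $(c,n)$. This is a $\Sigma_2$ property. Hence, from an index of $R$ we obtain $r\in\mathcal R$ such that
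$$e\text{ is blocking}\iff W_{r(e)}\text{ is finite}.$$
Intuitively, $f$ guesses which $e\le k$ are blocking, together with the sizes of the corresponding sets $W_{r(e)}$.

Column $c$ works with the following space $G^c$. The even indices list the sets $A^{d}_b$ with $(d,b)\ne(c,1)$ and the sets $P^{d}_m$ with $m+2\le n_{d}$. For odd $m$, let
$$G^c_m=\bigcup\{X^c_i \mid i\text{ odd},\ i\le\min(m,n_c+1)\}\ \cup\ \begin{cases}\{y^c_m\},&\text{if } m+2\le n_c,\\ \emptyset,&\text{otherwise.}\end{cases}$$
Thus, an odd index $m$ follows $A^c_1$ up to $X^c_m$ and is later poisoned with a marker. From $c$ and an index of $R$ we can compute an index $g(c)$ of $G^c$. The space has the following two properties.

- **(G1)** If $n_c=n$ is finite and odd, then $G^c$ is a numbering of $\mathcal L$ in which $X^c_n$ has only odd indices. Indeed, odd $m\le n-2$ denote $P^c_m$, odd $m\ge n$ denote $X^c_n=A^c_1$, and the even indices list the other members of $\mathcal L$.
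- **(G2)** If $n_c=\infty$, then $G^c$ is a numbering of $\mathcal L$ in which $X^c_\infty$ has only even indices. Indeed, every odd $m$ denotes $P^c_m$, and $A^c_1=A^c_0$.

For $c=(k,f)$, let $h_c=\varphi_{\varphi_k(g(c))}$. This learner is nowhere defined if $\varphi_k(g(c))$ diverges.

*Construction.* Each column $c$ stores a sequence $\sigma_c$, which is initially empty. At stage $s$, a column $c=(k,f)\le s$ in state $n$ advances if all of the following hold.

- **(A1)** For all $e\in\mathrm{dom}(f)$, we have $|W_{r(e),s}|=f(e)$.
- **(A2)** Every $e$ watched by $c$ is seen within $s$ steps to confirm $(c,n)$.
- **(A3)** If $n$ is odd, then $s$ steps of an exhaustive search find a sequence $\tau$ such that $\mathrm{content}(\tau)=X^c_n$ and $h_c(\sigma_c\tau)$ is defined and odd.

When advancing from an odd state, the column replaces $\sigma_c$ by $\sigma_c\tau$.

The functions $r$ and $g$ are total whichever c.e. index is supplied for $R$, and all other computations in a stage are step-bounded. By the Recursion Theorem, we may therefore assume that the supplied index is an index of the set $R$ which the construction enumerates.

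*The class is not uniformly $\mathbf{Bc}$-learnable.* Assume that $u=\varphi_k$ witnesses the opposite. Let $f$ be defined exactly on the blocking $e\le k$, with $f(e)=|W_{r(e)}|$, and let $c=(k,f)$. Then (A1) holds at almost all stages, and $c$ watches no blocking $e$. We distinguish two cases.

1. Case: $n_c=n$ is finite. Every watched $e$ confirms $(c,n)$, so (A2) holds at almost all stages. As the column does not advance, $n$ is odd and no $\tau$ as in (A3) exists for the final value of $\sigma_c$. We have $\mathrm{content}(\sigma_c)\subseteq X^c_n$, since $X^c_i\subseteq X^c_n$ for all odd $i\le n$. By (G1), $h_c$ learns $X^c_n$ with respect to $G^c$. So, on $\sigma_c$ followed by a text of $X^c_n$, it almost always outputs odd numbers. This provides a suitable $\tau$, a contradiction.

2. Case: $n_c=\infty$. The successive values of $\sigma_c$ are initial segments of a text of $X^c_\infty$, on which $h_c$ outputs an odd number infinitely often. By (G2), $G^c$ is a numbering of $\mathcal L$ and all these hypotheses are wrong, a contradiction.

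*The class is prescribed $\mathbf{Fex}_2$-learnable.* Let $H^{(e)}$ be a numbering of $\mathcal L$. By (A2), the claim applies to every column watching $e$. Hence, $e$ is not blocking and $W_{r(e)}$ is infinite.

Call a column $c$ *exceptional* if $n_c=\infty$ and $c$ does not watch $e$. An exceptional column $(k,f)$ satisfies (A1) infinitely often, so $f(e')=|W_{r(e')}|$ for all $e'\in\mathrm{dom}(f)$. In particular, $e\notin\mathrm{dom}(f)$, and therefore $k<e$. Moreover, $f$ is determined by its domain. Thus, there are only finitely many exceptional columns. For each of them, fix an $H^{(e)}$-index $i_c$ of $X^c_\infty$. This finite table is the only non-uniform information we need.

The learner $h$ outputs $0$ as long as it has seen only pauses. Otherwise, on input $\sigma$, let $c$ be the column of the data and let $n=n_c(|\sigma|)$. Let $m=n+1$ if $x^c_{n+1}\in\mathrm{content}(\sigma)$, and $m=n$ otherwise. Define
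$$h(\sigma)=\begin{cases}\mathrm{first}_e(y),&\text{if }\sigma\text{ contains a marker and }y\text{ is the first one},\\ i_c,&\text{else, if }c\text{ is exceptional},\\ j(e,c,m\bmod 2),&\text{else, if }c\text{ watches }e,\\ \mathrm{first}_e(x^c_m),&\text{otherwise.}\end{cases}$$
On texts of members of $\mathcal L$ all searches terminate, since the element searched for lies in some member of $\mathcal L$. Let $L\in\mathcal L$ lie in column $c$.

1. Case: $L$ contains a marker. It is the only member of $\mathcal L$ containing this marker, so $h$ converges to an index of $L$.

2. Case: $L$ contains no marker and $n_c$ is finite. Eventually, $n=n_c$ and $m$ is the number in $\{n,n+1\}$ with $L=X^c_m=A^c_{m\bmod 2}$. Then $h$ converges. Its final hypothesis is correct by the claim if $c$ watches $e$, and by (1) otherwise.

3. Case: $L=X^c_\infty$. If $c$ is exceptional, $h$ converges to $i_c$. Otherwise, $c$ watches $e$. After the first datum, $h$ then outputs only $j(e,c,0)$ and $j(e,c,1)$, and both are correct by the claim. ∎

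By Theorem 1, the number two in Theorem 4 cannot be lowered to one. Next, we show that vacillation is of no use to uniform learners at all.

We use the backward rule to find out whether a language $L_i$ in a numbering already occurs at a smaller index. Whenever the synthesized learner outputs a hypothesis that appears to be correct for $L_i$, we freeze this hypothesis until some earlier language covers its content. From then on, it follows that language. If $L_i$ occurs earlier, every freeze ends, and a vacillatory learner causes only finitely many of them. This turns the $\Pi_2$ property of occurring earlier into a $\Sigma_2$ property. The result is related to the theorem of Ambos-Spies, Badaev and Goncharov (2011) that all numberings of an $\mathbf{Ex}$-learnable class are equivalent under $K$-computable translations.

**Theorem 5.** *Let $\mathcal L$ be uniformly c.e. The following are equivalent.*

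1. *$\mathcal L$ is uniformly $\mathbf{Fex}$-learnable.*
2. *Every numbering of $\mathcal L$ has a $K$-decidable equality problem, and $\mathcal L$ is $\mathbf{Fex}$-learnable with respect to one of them.*
3. *$\mathcal L$ is $\mathbf{Ex}$-learnable.*

**Proof.** The second statement implies the third by Lemma 3, and the third implies the first by Theorem 1. For the remaining implication, let $u$ witness uniform $\mathbf{Fex}$-learnability. Let $(L_i)_{i\in\mathbb N}$ be any numbering of $\mathcal L$, and let $h$ be the learner which $u$ provides for it. We show that the equality problem of this numbering is $K$-decidable.

For a tuple $q=(\sigma,b,x,D)$, where $\sigma$ is a sequence, $b,x\in\mathbb N$ and $D$ is a finite set, let $Y_q$ be the set of all $j$ such that

- $\mathrm{content}(\sigma)\subseteq L_j$,
- there is no $\tau\in(L_j)_\#^*$ for which $h(\sigma\tau)$ is defined and larger than $b$, and
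- $L_j\cap\{0,\dots,x\}=D$.

Membership of $j$ in $Y_q$ depends only on the set $L_j$ and is $K$-decidable uniformly in $q$. Fix a computable $\{0,1\}$-valued approximation $\chi_q(j,s)$ converging to it.

For every $i$, there is $q$ with $Y_q=\{j \mid L_j=L_i\}$. To see this, choose $\sigma$ and $b$ for $L_i$ by Lemma 2. If $j$ satisfies the first two conditions, then $h$ learns $L_j$ from a text starting with $\sigma$, and so $L_j\in\{L_0,\dots,L_b\}$. Now choose $x$ such that any two different sets among $L_0,\dots,L_b$ differ on $\{0,\dots,x\}$, and let $D=L_i\cap\{0,\dots,x\}$.

Uniformly in $i$ and $q$, we construct a space $G=G^{i,q}$ whose indices are pairs $\langle j,t\rangle$. By the Recursion Theorem, the construction may use an index $e$ of $G$, and hence the learner $h'=\varphi_{u(e)}$. Let $T_i$ be a text of $L_i$, computable uniformly in $i$. An index $\langle j,t\rangle$ is *frozen at stage $s$* if

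- it has not been redirected (see below) before stage $s$,
- $j\ge i$ and $\chi_q(j,s)=1$, and
- for some $n\le s$, the computation $h'(T_i[n])$ outputs $\langle j,t\rangle$ within $s$ steps.

Suppose that an index is frozen at stage $s$ and that the finite set it has enumerated so far is contained in $L_{k,s}$ for some $k<i$. Then we *redirect* it to the least such $k$, and from then on it enumerates exactly $L_k$. Any other frozen index enumerates nothing at stage $s$. An index $\langle j,t\rangle$ which is neither frozen nor redirected enumerates $L_{j,s}$.

At each stage only finitely many indices are frozen, and we can compute which. Call $(i,q)$ *quiet* if, from some stage on, no index is frozen. This is a $\Sigma_2$ property. Call $i$ *redundant* if $L_i=L_k$ for some $k<i$. We show that
$$i\text{ is redundant}\iff\exists q\colon\ i\in Y_q\text{ and }(i,q)\text{ is quiet}. \tag{2}$$

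"$\Leftarrow$": Since $(i,q)$ is quiet, only finitely many indices are ever frozen. Each redirected index denotes some $L_k$ with $k<i$, and every other index $\langle j,t\rangle$ denotes $L_j$. So $G$ is a numbering of $\mathcal L$. Hence, on $T_i$, the learner $h'$ outputs some $\langle j,t\rangle$ denoting $L_i$. If this index is redirected or $j<i$, then $i$ is redundant. Otherwise, $L_j=L_i$ gives $j\in Y_q$, and the index is frozen at almost all stages. This contradicts quietness.

"$\Rightarrow$": Let $L_i=L_k$ with $k<i$, and choose $q$ with $Y_q=\{j \mid L_j=L_i\}$. First, every index is frozen at only finitely many stages. Indeed, assume that $\langle j,t\rangle$ is frozen infinitely often. Then it is never redirected and $j\in Y_q$, so it is frozen at almost all stages. Its content is thus a fixed finite subset of $L_j=L_k$. But then it is eventually redirected, a contradiction. It follows that every index denotes a member of $\mathcal L$.

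Second, every $L_j$ has an index in $G$. If $j\in Y_q$, take $\langle k,0\rangle$, which is never frozen. If $j\notin Y_q$, then $\chi_q(j,s)=0$ for almost all $s$, so some $\langle j,t\rangle$ is never frozen. Hence, $G$ is a numbering of $\mathcal L$, and $h'$ outputs only finitely many indices on $T_i$. Only these can be frozen, each finitely often. Thus, $(i,q)$ is quiet, which proves (2).

Redundancy is $\Pi_2$ by definition and $\Sigma_2$ by (2), so it is $K$-decidable. Given $i$, exactly one non-redundant $k\le i$ satisfies $L_k=L_i$. With oracle $K$, we list the non-redundant $k\le i$ and search for elements on which they differ from $L_i$, until only one candidate is left. This computes the least index of $L_i$ and therefore decides the equality problem. ∎

To complete the map, we record that uniform $\mathbf{Bc}$-learning does not collapse. The example is of a standard kind, compare Jain, Stephan and Ye (2009), and we claim no novelty for it.

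**Proposition 6.** *We have $[\mathbf{Uni}\,\mathbf{Bc}]\setminus[\mathbf{Pre}\,\mathbf{Fex}]\neq\emptyset$.*

**Proof.** Let $\mathcal L$ consist of the sets $B_e=\{\langle e,x\rangle \mid x\in\mathbb N\}$ and $C_e=\{\langle e,x\rangle \mid x\le|W_e|\}$, for all $e$. Let $H$ be a numbering of $\mathcal L$. On an input of length $s$ with data from $B_e$, let $z=\langle e,|W_{e,s}|+1\rangle$. If $z$ occurs in the input, output the first $j$ found with $z\in H_j$. Otherwise, output the least $j\le s$ with $\langle e,0\rangle\in H_{j,s}$ and $z\notin H_{j,s}$. If there is none, output the first $j$ found with $\langle e,0\rangle\in H_j$. If $W_e$ is infinite, all these hypotheses are correct. If $W_e$ is finite, they converge to a correct one. This learner is uniform in $H$.

Now consider the numbering which lists all $B_e$ and, for each $e$ and each finite $n\le|W_e|$, the set which is $\{\langle e,x\rangle \mid x\le n\}$ if $|W_e|=n$ and $B_e$ otherwise. Its equality problem is $K$-decidable. If $\mathcal L$ were prescribed $\mathbf{Fex}$-learnable, it would be $\mathbf{Ex}$-learnable by Lemma 3. By Theorem 5, the oracle $K$ would then decide whether $B_e=C_e$, that is, whether $W_e$ is infinite. This is impossible. ∎

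Theorems 1, 4 and 5 and Proposition 6 determine all relations between the six criteria.

**Corollary 7.** *We have $[\mathbf{Uni}\,\mathbf{Ex}]=[\mathbf{Pre}\,\mathbf{Ex}]=[\mathbf{Uni}\,\mathbf{Fex}]$ as well as*
$$[\mathbf{Uni}\,\mathbf{Fex}]\subsetneq[\mathbf{Pre}\,\mathbf{Fex}]\subsetneq[\mathbf{Pre}\,\mathbf{Bc}]\qquad\text{and}\qquad[\mathbf{Uni}\,\mathbf{Fex}]\subsetneq[\mathbf{Uni}\,\mathbf{Bc}]\subsetneq[\mathbf{Pre}\,\mathbf{Bc}].$$
*The collections $[\mathbf{Pre}\,\mathbf{Fex}]$ and $[\mathbf{Uni}\,\mathbf{Bc}]$ are incomparable.*

## 4 Hypothesis Spaces with Limit-Decidable Equality

We now let the learner choose its hypothesis space, and the class need not be uniformly c.e. By Lemma 3, a $K$-decidable equality problem reduces vacillatory learning to explanatory learning. We show that it costs behaviourally correct learners nothing, unless further demands are made on the space.

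We start from the known fact that $\mathbf{Bc}$-learners may be assumed partially set-driven (Carlucci et al., 2007; Doskoč and Kötzing, 2020a). We include the argument for the form we need.

**Lemma 8.** *Let $\mathcal L$ be $\mathbf{Bc}$-learnable. Then there is $g\in\mathcal R$ with the following property. For every $L\in\mathcal L$, there are a finite $D_0\subseteq L$ and $t_0\in\mathbb N$ such that $W_{g(D,t)}=L$ for all finite $D$ with $D_0\subseteq D\subseteq L$ and all $t\ge t_0$.*

**Proof.** Let $h$ learn $\mathcal L$, and read $W_{h(\sigma)}$ as $\emptyset$ if $h(\sigma)$ is undefined. With $S=D_\#^{\le t}$, enumerate $x$ into $W_{g(D,t)}$ if there is $\sigma\in S$ such that
$$\forall\tau\in S\colon x\in W_{h(\sigma\tau)}\qquad\text{and}\qquad\forall\rho\in S\text{ with }\rho<\sigma\ \ \exists\tau\in S\colon x\in W_{h(\rho\tau)}.$$
Given $L\in\mathcal L$, take $\sigma_0$ from the first part of Lemma 2. For each of the finitely many $\rho\le\sigma_0$ in $L_\#^*$, choose $\tau_\rho\in L_\#^*$ with $W_{h(\rho\tau_\rho)}=L$. Choose $D_0\subseteq L$ and $t_0$ such that $(D_0)_\#^{\le t_0}$ contains $\sigma_0$ and all $\tau_\rho$. Let $D_0\subseteq D\subseteq L$ and $t\ge t_0$. Every $x\in L$ is enumerated via $\sigma=\sigma_0$. Conversely, let $x$ be enumerated via $\sigma$. If $\sigma\le\sigma_0$, the first condition with $\tau=\tau_\sigma$ gives $x\in L$. Otherwise, the second condition with $\rho=\sigma_0$ does. ∎

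The construction has two layers. In the first, we use the forward rule to define sets called *leaders*. A leader keeps growing only while all its visible future hypotheses agree with it. In addition, it carries a guess certifying that it is the first leader for its language, in the manner of Friedberg (1958). In the second layer, the actual hypotheses use the backward rule and follow the least leader covering their data. They may follow a wrong leader for a while, but the forward rule ensures that they pick up no wrong element in doing so.

**Theorem 9.** *Every $\mathbf{Bc}$-learnable class is $\mathbf{Bc}$-learnable with respect to a hypothesis space $H$ with $\mathrm{Eq}(H)\le_T K$.*

**Proof.** Let $\mathcal L$ be $\mathbf{Bc}$-learnable and let $g$ be as in Lemma 8. The letters $a,b,d$ range over pairs $a=(D_a,t_a)$ of a finite set and a number. We write $V_a=W_{g(a)}$, and $a\sqsubseteq b$ if $D_a\subseteq D_b$ and $t_a\le t_b$.

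Call $a$ *locking* if $D_a\subseteq V_a$ and $V_b=V_a$ for all $b\sqsupseteq a$ with $D_b\subseteq V_a$. This is a $\Pi_2$ property. Call $a$ *minimal* if there is no locking $b<a$ with $V_b=V_a$. This is a $\Sigma_2$ property, so there is $r\in\mathcal R$ such that $a$ is minimal if and only if $W_{r(a)}$ is finite. The futures of $a$ visible at level $\ell$ form the finite set
$$\mathrm{Fut}(a,\ell)=\{b\sqsupseteq a \mid D_b\subseteq D_a\cup V_{a,\ell}\ \text{ and }\ t_b\le t_a+\ell\}.$$
It contains $a$ and grows with $\ell$.

A *leader* is a pair $p=(a,w)$ with $w\in\mathbb N$. It *passes level $\ell$* if

- **(L1)** $D_a\subseteq V_a$,
- **(L2)** $V_{b,\ell}\subseteq V_d$ for all $b,d\in\mathrm{Fut}(a,\ell)$, and
- **(L3)** $|W_{r(a),s}|=w$ for some $s\ge\ell$.

Condition (L2) is the forward test of Doskoč and Kötzing (2020b), adapted to our setting. Passing a level is a c.e. condition and implies passing all lower levels. Let
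$$E_p=\bigcup\{V_{a,\ell} \mid p\text{ passes level }\ell\}.$$
Call $p$ *true* if it passes all levels. Conditions (L1) and (L2) hold for all $\ell$ if and only if $a$ is locking, because every $b\sqsupseteq a$ with $D_b\subseteq V_a$ lies in $\mathrm{Fut}(a,\ell)$ for almost all $\ell$. Condition (L3) holds for all $\ell$ if and only if $a$ is minimal and $w=|W_{r(a)}|$. Hence, we have the following.

- **(a)** If $p=(a,w)$ is true, then $E_p=V_a$. Otherwise, $E_p$ is finite.
- **(b)** Different true leaders have different sets $E_p$.
- **(c)** Every $L\in\mathcal L$ equals $E_p$ for a true leader $p$. Indeed, by Lemma 8 there is a locking $a$ with $V_a=L$, and the least such $a$ is minimal.

A leader $p=(a,w)$ *covers* $b$ if $a\sqsubseteq b$ and $p$ passes some level $\ell\ge t_b$ with $D_b\subseteq V_{a,\ell}$. This is a c.e. condition. In this case, $b\in\mathrm{Fut}(a,\ell')$ for all $\ell'\ge\ell$. Applying (L2) to $a$ and $b$ at all passed levels $\ell'\ge\ell$, we get
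$$p\text{ covers }b\ \Longrightarrow\ E_p\subseteq V_b,\ \text{ with equality if }p\text{ is true}. \tag{3}$$

We define $H_b$ in stages. At stage $s$, if some leader has been seen to cover $b$, take the least leader $p$ seen so far to do so and enumerate $E_{p,s}$ into $H_b$. If no leader covers $b$, then $H_b=\emptyset$. Otherwise, the chosen leader stabilizes on the least leader $p(b)$ covering $b$. Then
$$H_b=F_b\cup E_{p(b)}\subseteq V_b,$$
where $F_b$ is the finite set enumerated before $p(b)$ was found and the inclusion follows from (3). By (3) and (a), we obtain
$$H_b=E_{p(b)}\ \text{ if }p(b)\text{ is true},\qquad H_b\text{ is finite otherwise}. \tag{4}$$

We show that $\mathrm{Eq}(H)\le_T K$. With oracle $K$, we can decide whether $b$ is covered and, if so, compute $p(b)$ and $F_b$. Given $b$ and $d$, we distinguish the following cases.

1. Case: One of the two is not covered. We ask the oracle whether the set of the other one is empty.

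2. Case: $p(b)=p(d)=p$. Then $H_b=H_d$ if and only if $F_b\setminus E_p=F_d\setminus E_p$. This takes finitely many queries.

3. Case: $p(b)\ne p(d)$. By (4) and (b), the sets $H_b$ and $H_d$ are different or both finite. Using the oracle, we search in parallel for an element of their symmetric difference and for an $s$ with $H_b=H_{b,s}=H_{d,s}=H_d$. One of the searches succeeds.

It remains to learn $\mathcal L$. On $T[n]$, the learner outputs $b_n=(\mathrm{content}(T[n]),n)$. Let $T$ be a text of $L\in\mathcal L$, and let $p$ be the true leader with $E_p=L$. Then $p$ covers $b_n$ for almost all $n$, so $V_{b_n}=L$ for almost all $n$ by (3). Suppose that a leader $p'$ covers $b_n$ for infinitely many $n$. Then it passes arbitrarily high levels and is true. By (3), $E_{p'}=L$, and by (b), $p'=p$. Thus, each of the finitely many leaders below $p$ covers only finitely many $b_n$. For almost all $n$, we therefore have $p(b_n)=p$ and, by (4), $H_{b_n}=L$. ∎

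The space in Theorem 9 need not contain all c.e. sets. We show that, in general, it cannot. We use the classical class
$$\mathcal K=\{K\cup D \mid D\subseteq\mathbb N\text{ finite}\},$$
see Osherson, Stob and Weinstein (1986). It is $\mathbf{Bc}$-learned by conjecturing $K\cup\mathrm{content}(\sigma)$ on input $\sigma$.

Once more, we search through future hypotheses, this time those after a locking sequence for $K$. Suppose that one of them contains an element under our control which the learner has not seen. Then we put the learner's data into $K$ and keep that element out, which contradicts locking. So the learner never generalizes on these elements, even on texts of languages outside $\mathcal K$. Comparing its hypotheses with an index of such a language then decides cofiniteness.

**Theorem 10.** *If $\mathcal K$ is $\mathbf{Bc}$-learnable with respect to a universal space $H$, then $K''\le_T(\mathrm{Eq}(H)\oplus K)'$. In particular, $\mathcal K$ is not $\mathbf{Bc}$-learnable with respect to any Ke-numbering.*

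**Proof.** Let $h$ learn $\mathcal K$ with respect to $H$. By Lemma 2, there is $\sigma\in K_\#^*$ such that $H_{h(\sigma\tau)}=K$ for all $\tau\in K_\#^*$. Fix an injective $\xi\in\mathcal R$ such that $\xi(z,n)\in K$ if and only if $n\in W_z$. Define
$$Z_z=K\cup\{\xi(z,n) \mid n\in\mathbb N\},$$
$$C=\{z \mid \exists\tau\in(Z_z)_\#^*\colon h(\sigma\tau)\text{ is defined and }H_{h(\sigma\tau)}=Z_z\}.$$
As $H$ is universal, the oracle $K'$ finds, given $z$, an index $i$ with $H_i=Z_z$. Then $z\in C$ if and only if $\langle i,h(\sigma\tau)\rangle\in\mathrm{Eq}(H)$ for some $\tau\in(Z_z)_\#^*$. This condition is c.e. in $\mathrm{Eq}(H)$. Hence, $C\le_T(\mathrm{Eq}(H)\oplus K)'$. Since $\mathrm{Cof}\equiv_T K''$, it suffices to reduce $\mathrm{Cof}$ to $C$.

Given $e$, the Recursion Theorem yields, effectively in $e$, an index $z$ such that $W_z$ is enumerated by the following procedure. It copies $W_e$. In parallel, it searches for $\tau\in(Z_z)_\#^*$ and a number $n$ it has not yet enumerated such that $h(\sigma\tau)$ is defined and
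$$\xi(z,n)\in H_{h(\sigma\tau)}\setminus\mathrm{content}(\tau).$$
If the search succeeds, the procedure stops copying, enumerates all $m$ with $\xi(z,m)\in\mathrm{content}(\tau)$, and enumerates nothing else.

Assume that the search succeeds. Then $\mathrm{content}(\tau)\subseteq K$, so $\xi(z,n)\in H_{h(\sigma\tau)}=K$. However, $n$ is never enumerated into $W_z$, so $\xi(z,n)\notin K$. This is a contradiction. Thus, the search never succeeds and $W_z=W_e$. We distinguish two cases.

1. Case: $W_e$ is cofinite. Then $Z_z\in\mathcal K$. As $h$ learns $Z_z$ from a text starting with $\sigma$, we have $z\in C$.

2. Case: $W_e$ is not cofinite. Assume that $\tau$ witnesses $z\in C$. Since $\xi$ is injective, there is $n\notin W_z$ with $\xi(z,n)\notin\mathrm{content}(\tau)$. As $\xi(z,n)\in Z_z=H_{h(\sigma\tau)}$, the search would succeed. Hence, $z\notin C$.

This proves the first statement. For a Ke-numbering, it would give $K''\le_T K'$, which is false. ∎

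The space in Theorem 9 cannot be required to be class-preserving either. If the class of Theorem 4 had a numbering with $K$-decidable equality problem, it would be $\mathbf{Ex}$-learnable by Lemma 3, and thus uniformly $\mathbf{Bc}$-learnable by Theorem 1. Altogether, we obtain the following.

**Corollary 11.** *Hypothesis spaces with $K$-decidable equality problem suffice for $\mathbf{Bc}$-learning. They do not suffice if they have to be universal, and, even for prescribed $\mathbf{Fex}_2$-learnable classes, they do not suffice if they have to be numberings of the class.*

## 5 Conclusion and Future Work

We have shown that prescribed learning is strictly more powerful than uniform learning, both for vacillatory and for behaviourally correct learners. In the separating class, a finite table of indices for each numbering accounts for the whole difference. For vacillatory learners, all power beyond explanatory learning disappears once the learner has to be synthesized from the numbering. Furthermore, behaviourally correct learners can always work in a space whose equality problem is decidable in the limit, but not always in a Ke-numbering.

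Theorem 5 characterizes the uniformly vacillatorily learnable classes. Comparable characterizations of the uniformly $\mathbf{Bc}$-learnable classes, and of the classes which are $\mathbf{Bc}$-learnable in some Ke-numbering, remain to be found.
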